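# Actor-Critic Algorithms with Few Features: The Exact Width of the Value-Improvement Path

Claude

*Autonomous unpublished manuscript*

A linear critic has to approximate the value function of every policy that its actor visits. We determine how many features this takes in a discounted Markov Decision Process (MDP). For a run of $T$ policy improvements, the worst-case number of fixed features needed for on-policy error $\varepsilon$ at every step is
$$(1+o(1))\left(\frac{\ln(\varepsilon^2T)}{\pi\varepsilon}\right)^2$$
as $\varepsilon\to0$ and $\varepsilon^2T\to\infty$. A rank-one feature recursion attains this number for every state space, and policy iteration shows that it cannot be lowered. We also determine the cost of not knowing the run in advance. On $N$ states, a critic with $K$ features must update them $(1+o(1))N/(\varepsilon^2K)$ times in the worst case, and one value function together with random columns is optimal. Finally, we consider actors whose path depends on the features. If the scheme is continuous and improves the policy whenever its features are accurate, then some fixed matrix with $O(\varepsilon^{-2}\ln^3(2N/\varepsilon))$ columns is accurate along the whole infinite run that it generates.

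Additional Key Words and Phrases: Markov decision processes, actor-critic algorithms, feature adaptation, Grassmann manifold, policy iteration, Kolmogorov width, random features

## 1. INTRODUCTION

We first recall why the features of a critic are adapted in reinforcement learning (RL).

### 1.1. RL Preliminaries

In an actor-critic algorithm, the critic estimates the value function of the current policy and the actor uses the estimate to improve that policy [Konda and Tsitsiklis 2003]. A linear critic looks for its estimate in the column span of an $N\times K$ feature matrix $\Phi$. Choosing features thus amounts to choosing a point of a Grassmann manifold.

For a single policy one feature is enough, namely the value function itself. Control is harder because each move of the actor changes both the function to be approximated and the stationary distribution that weights the error. Prabuchandran et al. [2016] deal with this by moving $\Phi$ on the Grassmannian on a faster timescale than the policy. Since feature updates are expensive, they perform them only along a subsequence, and they suggest random bases and compressive sensing as further economies.

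Their work leaves three questions open. How many features does a whole run of the actor need? How rarely can the features be updated? Is adaptation needed because a few fixed features cannot do the job, or only because the right ones are not known in advance?

### 1.2. Our Contributions

We answer these questions for actors that improve the value function at every state. Value functions are normalized to lie in $[0,1]$.

*The number of features.* Theorem 5.1 proves the formula in the abstract. It also shows that $\varepsilon^2T$ can be replaced by the coverability $C$ of the run, a standard measure of distribution shift, when $C$ is smaller. Thus, the number of features grows only as the square of the logarithm of the shift. For policy iteration with discount factor $\gamma$ close to one, the answer is of order $\varepsilon^{-2}\ln^2(1/(1-\gamma))$ (Theorem 5.4). A polylogarithmic bound persists for simulation-based actors that improve only in expectation (Corollary 5.5).

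*The number of updates.* Theorem 5.6 gives the optimal tradeoff between the number of features and the number of updates, again with the exact constant. A critic that only adds features, and does not know the future, needs order $\sqrt N/\varepsilon$ of them.

*The closed loop.* Features chosen for one run may cause a different run when the critic uses them. Theorem 5.8 removes this circularity. For the actors covered there, a few good fixed features always exist.

### 1.3. Related Work

Menache et al. [2005] and Di Castro and Mannor [2010] tune parameterized features. Parr et al. [2007] and Painter-Wakefield and Parr [2012] add features according to the Bellman error. Bhatnagar et al. [2012] replace two columns of $\Phi$ by the latest value estimate and a random vector. Our Algorithm 2 uses the same two ingredients, and we prove it optimal. Tang and Munos [2023] and Le Lan et al. [2023] study the features that temporal difference (TD) learning finds for a fixed policy.

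Bellemare et al. [2019] ask for features that approximate the value functions of all policies. Dabney et al. [2021] argue that features need only cover the *value-improvement path*, the totally ordered sequence of value functions that is actually visited. They support this with performance bounds and experiments. To our knowledge, the number of features that such a path requires had not been determined. Coverability was introduced by Xie et al. [2023].

The closest mathematical work concerns the $n\times n$ triangular matrix of ones. The least rank of an entrywise approximation with small constant error lies between orders $\ln^2n$ and $\ln^3n$ (see Alon et al. [2013] and Kashin et al. [2018]). Malykhin [2025] finds the order of the related widths of functions of bounded variation in $L_q$. We borrow three tools:

- the square-root factorization of the triangular matrix (see Bennett [1977] and Fichtenberger et al. [2023]);
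- its pairing with the Hilbert matrix (see Kwapień and Pełczyński [1970], and Mathias [1993] for the constant $1/\pi$ in the factorization norm);
- the analysis of Gaussian subspaces (see Halko et al. [2011]).

In our problem every row has its own weighted norm. We show that the upper and lower bounds on the rank then meet, including the constant.

Section 2 sets up the problem, and Section 3 collects two lemmas. Section 4 describes the algorithms, which are analyzed in Section 5. Section 6 lists what remains open.

## 2. THE MDP FRAMEWORK AND PRELIMINARIES

Consider an MDP with states $S=\{1,\dots,N\}$, a finite action set $A$, transition probabilities $p(i,j,a)$, costs $k(i,a)$, and discount factor $\gamma\in(0,1)$. We write $\mu$ for a stationary randomized policy, so that $\pi$ keeps its numerical meaning. The normalized Bellman operator of $\mu$ is
$$\mathcal T^\mu V=(1-\gamma)k^\mu+\gamma P^\mu V .$$
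Its fixed point is the value function $J^\mu$, and $J^*$ is the optimal value function. If the costs lie in $[0,1]$, so do the values. The letter $\kappa$ denotes absolute constants.

### 2.1. Runs of an Actor

ASSUMPTION 1. *Every policy induces an irreducible and aperiodic Markov chain.*

A *run* with $T\ge1$ steps is a sequence of policies $\mu_0,\dots,\mu_T$. Let $V_t=J^{\mu_t}$, and let $d_t$ be the stationary distribution of $\mu_t$. The *coverability* of the run is $\sum_i\max_t d_t(i)$. Our upper bounds hold for arbitrary probability vectors $d_t$, including discounted occupation measures.

ASSUMPTION 2. *For every state $i$, $\sum_{t=1}^T|V_t(i)-V_{t-1}(i)|\le1$.*

Assumption 2 holds for every *improvement path*, that is, whenever $1\ge V_0\ge V_1\ge\dots\ge V_T\ge0$ componentwise. With costs in $[0,1]$ and exact evaluation, policy iteration generates such a path. So do tabular natural policy gradient and tabular Gibbs policy gradient with small steps [Agarwal et al. 2021]. For an arbitrary actor whose variation is at most $R$, our upper bounds apply with $\varepsilon/R$ in place of $\varepsilon$.

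LEMMA 2.1. *Consider finitely many pairs $(V,d)$, with $V\in\mathbb R^N$ and $d$ a positive probability vector. For every $\gamma$, there is one MDP on $N$ states satisfying Assumption 1 in which each pair is the value function and stationary distribution of a policy.*

PROOF. For each pair, introduce an action that draws the next state from $d$ and costs $(V(i)-\gamma d^{\top}V)/(1-\gamma)$ in state $i$. Use this action in every state. □

### 2.2. Linear Function Approximation

Let $\|x\|_d^2=\sum_id(i)x(i)^2$ and
$$\operatorname{dist}_d(V,\Phi)=\min_r\|V-\Phi r\|_d .$$
The *$\varepsilon$-width* of a run is the least number of columns of a matrix $\Phi$ such that
$$\operatorname{dist}_{d_t}(V_t,\Phi)\le\varepsilon,\qquad t=0,\dots,T. \tag{1}$$
Let $K^*(\varepsilon,T,C)$ be the largest $\varepsilon$-width of a run that satisfies Assumption 2 and has at most $T$ steps and coverability at most $C$. The number of states is unrestricted, and $C\in[1,\infty]$.

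Condition (1) controls the usual critics. The TD(0) fixed point has error at most $\varepsilon/\sqrt{1-\gamma^2}$ [Bertsekas 2012]. Since $\|P^{\mu_t}x\|_{d_t}\le\|x\|_{d_t}$, the minimal mean square Bellman error, which is the objective of Prabuchandran et al. [2016], is at most $(1+\gamma)^2\varepsilon^2$.

## 3. GAUSSIAN POINTS OF THE GRASSMANNIAN

Below, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. The first lemma says that a Gaussian subspace approximates a given vector with exponentially small failure probability. This will let us treat all the steps of a run at no asymptotic cost.

LEMMA 3.1. *Let $B\in\mathbb R^{N\times n}$ and $v\in\mathbb R^n$. Let $G$ be an $n\times K$ matrix of independent standard normal variables. If $u\ge1$ and $K\ge256u$, then with probability at least $1-2e^{-u}$,*
$$\min_r\|Bv-BGr\|\le\Big(1+3(u/K)^{1/4}\Big)\frac{\|B\|_F\|v\|}{\sqrt K}.$$

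PROOF. We may assume $\|B\|_F=\|v\|=1$. Put $x=(u/K)^{1/4}\le1/4$ and $q=\lceil Kx^2\rceil\le2Kx^2$. Let $E$ be the span of $v$ and the leading $\min(q,n)$ right singular vectors of $B$. Then $\dim E\le q+1$, and $B$ has norm at most $q^{-1/2}$ on $E^\perp$.

Use an orthonormal basis that starts with $v$ and continues through $E$ and then $E^\perp$. In this basis, $G$ splits into independent Gaussian blocks of rows, $G_1$ for $E$ and $G_2$ for $E^\perp$. Let $r$ be the shortest solution of $G_1r=(1,0,\dots,0)^{\top}$.

The number $\|r\|^{-1}$ is the distance from the first row of $G_1$ to the span of its other rows. Thus, $\|r\|^{-2}$ is chi-square with $\nu\in[K-q,K]$ degrees of freedom. We have $\mathbb P(\chi^2_\nu\le\nu-2\sqrt{\nu u})\le e^{-u}$ [Laurent and Massart 2000]. So, with probability at least $1-e^{-u}$,
$$\|r\|^{-2}\ge K-q-2\sqrt{Ku}\ge K(1-4x^2).$$

Given $G_1$, we have $Gr-v=\|r\|g$, where $g$ is standard normal on $E^\perp$. The function $\|Bg\|$ has mean at most $1$ and is $q^{-1/2}$-Lipschitz. By Gaussian concentration, it is at most $1+\sqrt{2u/q}\le1+\sqrt2\,x$ with probability at least $1-e^{-u}$. Finally, $(1+\sqrt2\,x)(1-4x^2)^{-1/2}\le1+3x$ for $x\le1/4$. □

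The second lemma is the classical factorization of the triangular matrix. Let $\beta_l=4^{-l}\binom{2l}{l}$. For $1\le j\le m$, define $x_j,y_j\in\mathbb R^m$ by
$$x_j(l)=\beta_{l-j}1_{\{l\ge j\}},\qquad y_j(l)=\beta_{j-l}1_{\{l\le j\}}.$$

LEMMA 3.2. *We have $x_j^{\top}y_{j'}=1_{\{j\le j'\}}$. Further, $\|x_j\|^2$ and $\|y_j\|^2$ are at most $\Lambda_m:=1+(1+\ln m)/\pi$.*

PROOF. The $\beta_l$ are the Taylor coefficients of $(1-z)^{-1/2}$, whose square is $\sum_lz^l$. This gives the first claim. The second follows from Wallis's inequality $\beta_l^2\le1/(\pi l)$ for $l\ge1$. □

## 4. THE FEATURE ADAPTATION ALGORITHMS

Both algorithms receive the pairs $(V_t,d_t)$ one at a time. In their analysis, the run is independent of their random numbers. Runs that depend on the features are treated in Section 5.5.

### 4.1. Covering the Whole Run

Algorithm 1 builds one matrix that serves every policy seen so far. It records the value function only when it has moved appreciably, and it groups the records into blocks of length $m$.

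---

**ALGORITHM 1:** Rank-one feature recursion

**Input:** Tolerance $\varepsilon$, threshold $\delta\in(0,1)$, integers $m$ and $K'$

(1) **Initialization:** Set $j=0$, $W_0=V_0$, and $\Psi=0\in\mathbb R^{N\times K'}$. Draw independent $m\times K'$ standard Gaussian matrices $G^{(0)},G^{(1)},\dots$.

(2) **Execution:** For $t=1,\dots,T$, if $\|V_t-W_j\|_{d_t}>\delta\varepsilon$, do the following.

- Increase $j$ by one and set $W_j=V_t$.
- Write $j=qm+l$ with $1\le l\le m$, and update
$$\Psi\leftarrow\Psi+(W_j-W_{j-1})\,x_l^{\top}G^{(q)}. \tag{2}$$

**Return** $\Phi=[\,\Psi,\ W_0,\ W_m,\ W_{2m},\ \dots\,]$

---

*Remark 4.1.* The random vectors in Equation (2) are correlated over all time scales within a block. The feature vector of a state is therefore a random code of *when* its value improved.

*Remark 4.2.* On an improvement path, estimates can replace the exact value functions. If $\|\hat V_t-V_t\|_\infty\le\delta$ for all $t$, the componentwise running minimum $\min_{s\le t}\hat V_s$ is decreasing and is also within $\delta$ of $V_t$.

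### 4.2. Tracking the Current Policy

Algorithm 2 has to serve only the current policy, and it changes its features as rarely as it can.

---

**ALGORITHM 2:** Lazy feature pursuit

**Input:** Tolerance $\varepsilon$, number of features $K$

(1) **Initialization:** Draw an $N\times(K-1)$ standard Gaussian matrix $G$. Set $\Phi_0=[V_0,G]$.

(2) **Execution:** For $t=1,\dots,T$, set $\Phi_t=\Phi_{t-1}$ if $\operatorname{dist}_{d_t}(V_t,\Phi_{t-1})\le\varepsilon$. Otherwise, set $\Phi_t=[V_t,G]$.

---

## 5. ANALYSIS

We determine the width of a run in Section 5.1. Sections 5.2 and 5.3 treat policy iteration and simulation-based actors. Section 5.4 counts feature updates, and Section 5.5 closes the loop.

### 5.1. The Width of a Run

THEOREM 5.1. *Let $0<\varepsilon<1$ and $M=\min\{C,\varepsilon^2T\}$.*

*(a) We always have $K^*(\varepsilon,T,C)\le\kappa\big(\varepsilon^{-2}\ln^2(2+M)+\ln(2+T)\big)$.*

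*(b) If $\varepsilon\to0$, $M\to\infty$, and $\ln T=o(\varepsilon^{-2}\ln^2M)$, then*
$$K^*(\varepsilon,T,C)=(1+o(1))\left(\frac{\ln M}{\pi\varepsilon}\right)^2. \tag{3}$$
*Algorithm 1 attains the upper bound with probability tending to one. The lower bound is attained by improvement paths.*

The condition on $\ln T$ is automatic when $M=\varepsilon^2T$.

PROOF. *Upper bounds.* Run Algorithm 1 with $m=\lceil M/\delta^2\rceil$. Let $J$ be the final value of $j$, and let $\Delta_j=W_j-W_{j-1}$. By Assumption 2, $\sum_j|\Delta_j(i)|\le1$ for every $i$. If record $j$ is made at time $t$, then
$$\delta^2\varepsilon^2<\sum_id_t(i)\Delta_j(i)^2\le\sum_i\Big(\max_sd_s(i)\Big)|\Delta_j(i)|.$$
Summing over $j$ gives $J\le C/(\delta\varepsilon)^2$. Also $J\le T$, so $J\le M/(\delta\varepsilon)^2$. Hence, $\Phi$ has at most $K'+1+\varepsilon^{-2}$ columns.

Stack the matrices $G^{(q)}$ that were used into one matrix $G$. For $j=qm+l$, let $\bar x_j$ and $\bar y_j$ equal $x_l$ and $y_l$ on block $q$ and zero on the other blocks. Put $U=\sum_j\Delta_j\bar x_j^{\top}$. Equation (2) and Lemma 3.2 give
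$$\Psi=UG,\qquad U\bar y_j=W_j-W_{qm}.$$
Row $i$ of $U$ has norm at most $\sqrt{\Lambda_m}\sum_j|\Delta_j(i)|\le\sqrt{\Lambda_m}$. With $D_t=\operatorname{diag}(d_t)$, it follows that $\|D_t^{1/2}U\|_F\le\sqrt{\Lambda_m}$.

Fix $t$, and let $W_j$ be the latest record after step $t$. Then $\|V_t-W_j\|_{d_t}\le\delta\varepsilon$. If $j=0$, then $W_j$ is a column of $\Phi$. Otherwise, $W_{qm}$ is a column, and we apply Lemma 3.1 with $B=D_t^{1/2}U$, $v=\bar y_j$, and $u=\ln(2(T+1)^2)$. If $K'\ge256u$, then with probability at least $1-1/(T+1)$,
$$\operatorname{dist}_{d_t}(V_t,\Phi)\le\delta\varepsilon+\Big(1+3(u/K')^{1/4}\Big)\frac{\Lambda_m}{\sqrt{K'}}\quad\text{for all }t. \tag{4}$$

For part (a), take $\delta=1/2$ and $K'=\lceil\max\{256u,\,16\Lambda_m^2/\varepsilon^2\}\rceil$.

For part (b), put $\ell=\ln M$ and take $\delta=1/\ell$. Then $\Lambda_m=(1+o(1))\ell/\pi$, and both $u$ and $\varepsilon^{-2}$ are $o(\ell^2/\varepsilon^2)$. Thus, some $K'=(1+o(1))(\ell/(\pi\varepsilon))^2$ makes the right side of Equation (4) at most $\varepsilon$.

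*Lower bound.* Let
$$b=\lceil\ell/\varepsilon^2\rceil,\qquad m=\lfloor M/(4\ell^2)\rfloor,\qquad n=bm,\qquad\eta=\min\{\varepsilon,\varepsilon^2\ell\}.$$
Then $n\le M/(2\ell\varepsilon^2)\le T/(2\ell)$ and $\ln m=(1+o(1))\ell$. Moreover, $\eta\to0$ and $\varepsilon/\sqrt\eta\to0$.

Take $n$ states, divided into $b$ consecutive blocks of length $m$. Define $H_{ti}=1/(i-t)$ if $i\ne t$ lie in the same block, and $H_{ti}=0$ otherwise. Hilbert's inequality, with Schur's constant, states that $\|H\|\le\pi$ [Hardy et al. 1952]. The absolute row sums $h_t=\sum_i|H_{ti}|$ lie in $[1,2(1+\ln m)]$. Define
$$V_t(i)=1_{\{i>t\}}\quad(0\le t\le n),\qquad d_t(i)=\frac{1-\eta}{n}+\eta\frac{|H_{ti}|}{h_t}\quad(1\le t\le n), \tag{5}$$
and put $d_0=d_1$. By Lemma 2.1, this is an improvement path of an MDP. Its coverability is at most $1+\eta n\le1+M/2\le C$.

Suppose that $K$ features satisfy Equation (1). Let $X$ be the $n\times n$ matrix whose row $t$ is the approximation to $V_t$. Then $\operatorname{rank}X\le K$. Write $X=Z+Z'+E$, where $Z$ and $Z'$ are the parts of the matrix $(1_{\{i>t\}})$ inside and outside the diagonal blocks, and $E$ is the error. The matrix $Z'$ has at most $b$ distinct rows. Therefore, $Y=Z+E$ has rank at most $K+b$.

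The two terms of $d_t$ give, for every $t$,
$$\sum_iE_{ti}^2\le\frac{n\varepsilon^2}{1-\eta},\qquad\sum_i\frac{|H_{ti}|}{h_t}E_{ti}^2\le\frac{\varepsilon^2}{\eta}. \tag{6}$$
Since $\|Z\|_F^2\le nm/2=n^2/(2b)=o(n^2\varepsilon^2)$, the first bound yields $\|Y\|_F\le(1+o(1))n\varepsilon$.

For the entrywise inner product,
$$\langle Z,H\rangle=b\sum_{l=1}^{m-1}\frac{m-l}{l}\ge n(\ln m-1).$$
By the second bound in Equation (6) and the Cauchy-Schwarz inequality, $|\langle E,H\rangle|\le\sum_th_t\varepsilon/\sqrt\eta=o(n\ell)$. Bounding the trace norm of $Y$ by $\sqrt{\operatorname{rank}Y}\,\|Y\|_F$, we obtain
$$(1-o(1))n\ell\le\langle Y,H\rangle\le\|H\|\sqrt{K+b}\,\|Y\|_F\le(1+o(1))\pi n\varepsilon\sqrt{K+b}.$$
Since $b=o(\ell^2/\varepsilon^2)$, Equation (3) follows. □

*Remark 5.2.* Two natural choices of features need far more columns. Covering all policies can take order $N$ features. Indeed, by Lemma 2.1, every $V\in\{0,1\}^N$ can be a value function with uniform weights, and a uniformly random such $V$ has expected squared distance at least $(1-K/N)/4$ from any $K$-dimensional subspace.

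Using the value functions of the run as features can take $T-1$ of them. Let $V_t(i)=1_{\{i>t\}}$ on $T$ states, and let $d_t$ put mass nearly $1/2$ on each of $t$ and $t+1$. Then $V_t$ is the only member of the path that separates these two states, so it cannot be omitted when $\varepsilon<1/2$.

### 5.2. Policy Iteration

We now show that the lower bound does not depend on an artificial actor. Howard's policy iteration, which switches to a greedy action in every state, can imitate any improvement path together with its weights.

LEMMA 5.3. *Let $(V_a,d_a)$, $0\le a\le n$, be an improvement path with positive weights. Let $0<\delta\le1/4$ and $1-\gamma\le\delta^2/(16n^2)$. There is an MDP with costs in $[0,1]$, satisfying Assumption 1 and containing a copy $(i,0)$ of each state $i$, in which policy iteration generates a run $\mu_0,\dots,\mu_{n+1}$ with the following properties.*

*(i) $|J^{\mu_{a+1}}(i,0)-V_a(i)|\le5\delta$.*

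*(ii) The stationary probability of $(i,0)$ under $\mu_{a+1}$ is at least $(1-\delta)d_a(i)$.*

*(iii) The coverability is at most $1+\delta$ times that of the given path.*

PROOF. Put
$$v_a=(1-3\delta)V_a+\delta(n-a)/n,\qquad w=1-\delta,\qquad p=\delta/(2n^2).$$
Then $0\le v_a\le1-2\delta$ and $v_{a-1}-v_a\ge\delta/n$.

The states are $(i,j)$ for $0\le j\le n$. In $(i,0)$, action $a\in\{0,\dots,n\}$ costs $v_a(i)$. It moves to $(i,a)$ with probability $p$ and otherwise stays. In $(i,j)$ with $j\ge1$, the action *wait* costs $w$ and stays, while the action *advance* costs $1$ and moves to $(i,j-1)$.

Let $\mu_t$ advance exactly when $j\le t$, and let it use $a=\max(t-1,0)$ in each $(i,0)$. Its value function $J$ satisfies $J(i,j)=w$ for $j>t$. For $j\le t$,
$$J(i,j)-J(i,0)=(1-\gamma^j)(1-J(i,0))\in[0,n(1-\gamma)]. \tag{7}$$
The one-step lookahead value of action $a'$ in $(i,0)$ is $\gamma J(i,0)+(1-\gamma)f(a')$, where
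$$f(a')=v_{a'}(i)+\gamma p\,\frac{J(i,a')-J(i,0)}{1-\gamma}.$$
By Equation (7), $f(a')\in[v_{a'}(i),\,v_{a'}(i)+\delta/(2n)]$ for $a'\le t$. In particular, $J(i,0)=f(a)$ is within $4\delta$ of $V_a(i)$ and is at most $w-\delta/2$. For $a'>t$, it follows that $f(a')\ge\gamma p\delta/(2(1-\gamma))\ge4\gamma>1$. So the unique greedy action in $(i,0)$ is $\min(t,n)$.

Equation (7) also gives $J(i,j)\le w-\delta/4$ for $j\le t$. Hence, advancing is strictly better than waiting for $1\le j\le t$. For $j=t+1$, advancing has value at most $(1-\gamma)+w-\delta/4<w$. For $j>t+1$, it has value $(1-\gamma)+\gamma w>w$. Thus, policy iteration maps $\mu_t$ to $\mu_{t+1}$ for $t\le n$ and then stops. All the comparisons are strict.

It remains to arrange the stationary distributions. With a small probability $\zeta$, replace each transition as follows. From $(i,j)$ with $j\ge1$, jump to $(i,0)$. From $(i,0)$ under action $a$, jump to $(i',0)$ with $i'\sim d_a$.

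Under $\mu_t$, the second coordinate is now itself a Markov chain with a unique stationary law $\nu$. The states $j>a$ are transient, and $\nu(j)\le p$ for $1\le j\le a$. Hence, $\nu(0)\ge1-\delta/2$. The full chain has a single recurrent class, and its stationary law is $d_a(i)\nu(j)$. The coverability is therefore at most $1+np\le1+\delta/2$ times the original one.

Finally, add uniform jumps with a probability $\zeta'$, so that Assumption 1 holds. Value functions and unique stationary laws are continuous in the transition probabilities. Taking first $\zeta$ and then $\zeta'$ small enough preserves the strict comparisons and gives (i) through (iii). □

THEOREM 5.4. *The lower bound in Equation (3) is attained by runs of policy iteration with costs in $[0,1]$.*

*Further, let $K_{\mathrm{PI}}$ be the largest $\varepsilon$-width of a complete run of policy iteration with such costs and discount factor $\gamma$. Put $L=\ln(1/(1-\gamma))$. If $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(L)$, then*
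$$\Big(\frac14-o(1)\Big)\Big(\frac{L}{\pi\varepsilon}\Big)^2\le K_{\mathrm{PI}}\le(1+o(1))\Big(\frac{L}{\pi\varepsilon}\Big)^2 .$$

PROOF. Apply Lemma 5.3 to the path in Equation (5), with $\delta=\varepsilon^2$. Eventually, the resulting run has $n+1\le T$ steps and coverability at most $(1+\delta)(1+M/2)\le C$. Restrict features satisfying Equation (1) for this run to the states $(i,0)$. They approximate the original path with error at most $\varepsilon/\sqrt{1-\delta}+5\delta=(1+o(1))\varepsilon$. The lower-bound argument applies unchanged, which proves the first claim.

For a given $\gamma$, take $C=\infty$ and $T=\lfloor\varepsilon^2/(4\sqrt{1-\gamma})\rfloor$. The hypothesis of Lemma 5.3 then holds, and $\ln M=(1/2+o(1))L$. This gives the lower bound on $K_{\mathrm{PI}}$.

For the upper bound, policy iteration satisfies $\|V_t-J^*\|_\infty\le\gamma^t$ [Bertsekas 2012]. The single feature $J^*$ therefore serves all steps after $T=\lceil\ln(1/\varepsilon)/(1-\gamma)\rceil$. Apply Theorem 5.1 to the first $T$ steps. □

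### 5.3. Simulation-Based Actors

A noisy actor need not satisfy Assumption 2. It is enough that it improve in expectation, up to summable errors.

COROLLARY 5.5. *Let a random run be adapted to a filtration $(\mathcal F_t)$, with values in $[0,1]$. Suppose that*
$$\mathbb E[V_{t+1}(i)\mid\mathcal F_t]\le V_t(i)+b_t$$
*for all $i$ and $t$, where the constants $b_t\ge0$ have sum at most $B$. For $\varepsilon,\delta\in(0,1)$, with probability at least $1-\delta$, the $\varepsilon$-width of the run is at most*
$$\kappa(1+B)^2\varepsilon^{-4}\ln^2(2N/\delta)\ln^2(2+T).$$

PROOF. Fix $i$ and write $Y_t=V_t(i)$. Let $\tau_0=0$. Let $\tau_{j+1}$ be the first time after $\tau_j$ at which $|Y_t-Y_{\tau_j}|>\varepsilon/2$, or $T$ if there is none. For $D_j=Y_{\tau_{j+1}}-Y_{\tau_j}$,
$$D_j^2=(1-Y_{\tau_{j+1}})^2-(1-Y_{\tau_j})^2+2(1-Y_{\tau_j})D_j .$$
Optional stopping gives $\mathbb E[\sum_{j\ge l}D_j^2\mid\mathcal F_{\tau_l}]\le1+2B$ for every $l$. Each $D_j^2$ is at most one. Applying Markov's inequality when the partial sums first exceed $x$, we get
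$$\mathbb P\Big(\sum_jD_j^2>x+3+4B\Big)\le\frac12\,\mathbb P\Big(\sum_jD_j^2>x\Big),\qquad x\ge0.$$
So, with probability at least $1-\delta$, every state has $\sum_jD_j^2\le Q:=(3+4B)\lceil\log_2(N/\delta)\rceil$.

Let $\bar V_t(i)$ start at $Y_0$ and be reset to $Y_t$ whenever the two differ by more than $\varepsilon/2$. Then $\|\bar V_t-V_t\|_\infty\le\varepsilon/2$, and each coordinate of $\bar V$ has variation at most $R=2Q/\varepsilon$. Apply Theorem 5.1(a) to $\bar V/R$ with tolerance $\varepsilon/(2R)$. □

This covers the tabular Gibbs actor $\theta\leftarrow\theta-c(t)\delta_t\nabla\ln\mu_\theta(X_t,Z_t)$. Here $(X_t,Z_t)$ is the sampled state-action pair, $\delta_t$ is the TD error of the exact value function, and $\sum_tc(t)^2<\infty$. Write $A^\mu$ for the advantage function. At the current state $i$, the mean change of $\theta(i,a)$ is $-c(t)\mu(i,a)A^\mu(i,a)$. Each derivative $\partial J^\mu(j)/\partial\theta(i,a)$ is a nonnegative multiple of $\mu(i,a)A^\mu(i,a)$. The second derivatives are bounded [Agarwal et al. 2021], so one may take $b_t=O(c(t)^2)$, with a constant depending only on $\gamma$.

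### 5.4. The Number of Feature Updates

A *tracking rule* chooses $\Phi_t$ after seeing $(V_s,d_s)$ for $s\le t$, subject to $\operatorname{dist}_{d_t}(V_t,\Phi_t)\le\varepsilon$. It may randomize, and it may know the MDP. An *update* is a step at which the column span changes.

Consider rules with at most $K$ columns, and runs with at most $T$ steps on $N$ states that satisfy Assumption 2. Let $U^*$ be the smallest achievable worst-case expected number of updates.

THEOREM 5.6. *Suppose that $\varepsilon\to0$, $\varepsilon^2K\to\infty$, and $K/N\to0$. Suppose also that $T\ge N/(\varepsilon^2K)$ and $\ln T=o(K)$. Then*
$$U^*=(1+o(1))\frac{N}{\varepsilon^2K},$$
*and Algorithm 2 attains this value.*

PROOF. *Upper bound.* For each pair $s<t$, apply Lemma 3.1 with $B=D_t^{1/2}$, $v=V_t-V_s$, and $u=\ln(2T^3)$. With probability at least $1-1/T$, all pairs satisfy
$$\operatorname{dist}_{d_t}(V_t-V_s,G)\le(1+o(1))\|V_t-V_s\|/\sqrt K .$$
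On this event, replacing the column $V_s$ by $V_t$ requires $\|V_t-V_s\|^2\ge(1-o(1))\varepsilon^2K$. By Assumption 2, these squared norms sum to at most $N$ over all updates. The complementary event adds at most one to the expected number of updates.

*Lower bound.* Fix $\delta\in(0,1/2)$, and let $T'=\lfloor N/((1+\delta)\varepsilon^2K)\rfloor$. Give the states independent times $\tau_i$, uniform on $\{1,\dots,T'\}$. Let $R_t=\{i:\tau_i\ge t\}$ and $F_t=\{i:\tau_i=t\}$. Define
$$V_t(i)=1_{\{\tau_i>t\}},\qquad d_t=(1-2\varepsilon)\operatorname{Unif}(R_t)+\varepsilon\operatorname{Unif}(F_t)+\varepsilon\operatorname{Unif}(S),$$
where $\operatorname{Unif}(\emptyset)$ means $\operatorname{Unif}(S)$. By Lemma 2.1, all the possible runs are improvement paths of one MDP. We claim that, uniformly over rules and over $1\le t\le(1-\delta)T'$,
$$\mathbb P\big(\operatorname{rank}\Phi_{t-1}\le K\text{ and step }t\text{ is not an update}\big)\to0. \tag{8}$$
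In the rest of the proof, $o(1)$ terms are meant in probability, with the same uniformity.

Put $n=|R_t|$, $p=1/(T'-t+1)$, and $s=pn$. The variable $n$ is binomial with mean at least $\delta N$. Hence,
$$s=(1+o(1))N/T'=(1+\delta+o(1))\varepsilon^2K\to\infty. \tag{9}$$
Condition on the past and on the random numbers of the rule. Then $F_t$ contains each state of $R_t$ independently with probability $p$.

Suppose that $\operatorname{rank}\Phi_{t-1}\le K$. Let $E\subset\mathbb R^{R_t}$ be spanned by the constant vector and the restricted columns of $\Phi_{t-1}$. Its orthogonal projector $\Pi$ has trace at most $K_1=K+1$. On $R_t$, we have $V_t=1-1_{F_t}$. So, if there is no update, some $f\in E$ satisfies
$$\|f-1_{F_t}\|^2\le\frac{n\varepsilon^2}{1-2\varepsilon},\qquad\sum_{i\in F_t}(f(i)-1)^2\le\varepsilon|F_t|. \tag{10}$$

Call a state *light* if $\Pi_{ii}\le\sqrt s\,K_1/n$. At most $n/\sqrt s$ states of $R_t$ are not light. Let $z$ be the indicator of the light states in $F_t$. Both $|F_t|$ and $\sum_iz(i)$ equal $(1+o(1))s$. Since $s=o(\varepsilon^2n)$, Equation (10) implies
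$$f^{\top}z\ge(1-o(1))s,\qquad\|f\|^2\le(1+o(1))\varepsilon^2n. \tag{11}$$

Write $z=\mathbb Ez+\xi$. We have $\|\mathbb Ez\|^2\le p^2n=ps=o(pK_1)$. The coordinates of $\xi$ are independent and centered, with second and fourth moments at most $p$. Thus, $\mathbb E\|\Pi\xi\|^2\le pK_1$, and
$$\operatorname{Var}\|\Pi\xi\|^2\le p\sum_{i\text{ light}}\Pi_{ii}^2+2p^2\sum_{i\ne j}\Pi_{ij}^2\le(pK_1)^2\Big(\frac1{\sqrt s}+\frac2{K_1}\Big).$$
Chebyshev's inequality gives $\|\Pi z\|^2\le(1+o(1))pK$. As $f^{\top}z=f^{\top}\Pi z$, Equation (11) now yields
$$s^2\le(1+o(1))\,\varepsilon^2n\cdot pK=(1+o(1))\,\varepsilon^2Ks.$$
This contradicts Equation (9), and so Equation (8) holds.

Every rule therefore makes at least $(1-\delta-o(1))T'$ updates in expectation on the random run, and hence on some fixed run. Let $\delta\to0$. □

COROLLARY 5.7. *Suppose that $\varepsilon\to0$, $\varepsilon^2N\to\infty$, $T\ge2\sqrt N/\varepsilon$, and $\ln T=o(\sqrt N/\varepsilon)$. Among tracking rules that never discard a column, the smallest worst-case expected final number of columns lies between $(1-o(1))\sqrt N/\varepsilon$ and $(2+o(1))\sqrt N/\varepsilon$.*

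PROOF. For the upper bound, run Algorithm 2 with $K=\lceil\sqrt N/\varepsilon\rceil$ and keep the replaced columns.

For the lower bound, use the preceding random run with $K=\lfloor(1-\delta)\sqrt N/\varepsilon\rfloor$. By Equation (8) and Markov's inequality, with probability tending to one, either the rank exceeds $K$ or the number of updates is at least
$$(1-\delta-o(1))T'=\frac{1-o(1)}{1+\delta}\cdot\frac{\sqrt N}{\varepsilon}>K.$$
Every update raises the rank, so the final rank exceeds $K$ in both cases. Let $\delta\to0$. □

By Theorem 5.1(a), the same runs have width $O(\varepsilon^{-2}\ln^2N)$. The lower bound is thus due entirely to not knowing the future.

### 5.5. Fixed Features in the Closed Loop

Let the costs lie in $[0,1]$. Say that $\Phi$ *represents* $V$ if $\|\Phi r-V\|_\infty\le\varepsilon$ for some $r$ with $\|r\|\le1$. This implies $\operatorname{dist}_d(V,\Phi)\le\varepsilon$ for every $d$.

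An *actor-critic scheme with fixed features* is a sequence of continuous maps $\Phi\mapsto\mu_t(\Phi)$, $t\ge0$, from $\mathbb R^{N\times K}$ to the set of policies. Write $V_t(\Phi)$ for the corresponding value functions. Call the scheme *cautious* if $V_{t+1}(\Phi)\le V_t(\Phi)$ whenever $\Phi$ represents $V_t(\Phi)$. No improvement is required when the features are inaccurate.

THEOREM 5.8. *There is an absolute constant $\kappa$ with the following property. Let $0<\varepsilon<1$ and $K\ge\kappa\varepsilon^{-2}\ln^3(2N/\varepsilon)$. For every cautious scheme, some $\Phi\in\mathbb R^{N\times K}$ represents $V_t(\Phi)$ for all $t\ge0$.*

PROOF. Let $m=\lceil2N/\varepsilon\rceil$. By the Johnson-Lindenstrauss lemma [Johnson and Lindenstrauss 1984], any $2m$ vectors of norm at most one can be mapped into dimension $O(\eta^{-2}\ln(2m))$ with all inner products changed by at most $\eta$. Apply this to the vectors of Lemma 3.2 divided by $\sqrt{\Lambda_m}$, with $\eta=\varepsilon/(2\Lambda_m)$. We obtain $\xi_j,\omega_j\in\mathbb R^{K-1}$ such that
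$$|\xi_j^{\top}\omega_l-1_{\{j\le l\}}|\le\varepsilon/2,\qquad1\le j,l\le m. \tag{12}$$
Rescale the two families by reciprocal factors so that $\|\omega_l\|\le1/2$, and put $\omega_0=0$.

Fix $T$. Given $\Phi$, let $W_t=\min_{s\le t}V_s(\Phi)$ componentwise. The polygonal curve through $W_0,\dots,W_T$ is nonincreasing in every coordinate. A point $W$ on it is therefore determined by the number
$$\sigma(W)=\frac1N\sum_i\big(W_0(i)-W(i)\big)\in[0,1].$$
For $x\in[0,1]$, let $w(x)$ be the point of the curve with $\sigma=\min\{x,\sigma(W_T)\}$. Then $\|w(x)-w(x')\|_\infty\le N|x-x'|$.

For each $x$, the point $w(x)$ is continuous in $\Phi$. Indeed, if $\Phi_n\to\Phi$, every limit point of the corresponding $w_n(x)$ lies on the limiting curve and has the prescribed value of $\sigma$. Define
$$\Gamma(\Phi)=\Big[\,2w(0),\ \ \sum_{j=1}^m\big(w(\tfrac jm)-w(\tfrac{j-1}m)\big)\,\xi_j^{\top}\Big].$$
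Each coordinate of $w$ has variation at most one. By Equation (12), the product of $\Gamma(\Phi)$ and the vector $(1/2,\omega_l)$ is within $\varepsilon/2$ of $w(l/m)$ in the maximum norm. Each $W_t$ is within $N/m\le\varepsilon/2$ of some $w(l/m)$. Hence, $\Gamma(\Phi)$ represents $W_0,\dots,W_T$.

The map $\Gamma$ is continuous. It takes values in the compact convex set $\mathcal C$ of matrices whose rows have norm at most $2+\max_j\|\xi_j\|$. By Brouwer's theorem, $\Gamma(\Phi)=\Phi$ for some $\Phi\in\mathcal C$.

For this $\Phi$, we show by induction that $V_t=W_t$ for $t\le T$. This holds for $t=0$. If $V_t=W_t$, then $\Phi$ represents $V_t$. Caution gives $V_{t+1}\le V_t$, and so $V_{t+1}=W_{t+1}$.

Thus, the set $\mathcal C_T$ of matrices in $\mathcal C$ that represent their own $V_0,\dots,V_T$ is nonempty. These sets are closed and decrease with $T$, and $\mathcal C$ does not depend on $T$. Any matrix in their intersection proves the theorem. □

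Here is a concrete scheme. Let $\rho=3\varepsilon/(1-\gamma)$. The critic computes
$$r_t=\arg\min_r\ \|\Phi r-\mathcal T^{\mu_t}\Phi r\|_\infty+\varepsilon\|r\|^2,$$
and sets $\hat Q_t(i,a)=(1-\gamma)k(i,a)+\gamma\sum_jp(i,j,a)(\Phi r_t)(j)$. In each state $i$ and for each pair of actions, the actor moves probability
$$\frac{c_t(i)}{|A|}\,\mu_t(i,a)\min\Big\{1,\big(\hat Q_t(i,a)-\hat Q_t(i,a')-2\rho\big)_+\Big\}$$
from $a$ to $a'$. The initial policy is arbitrary. The step-sizes $c_t(i)\in[0,1]$ are any constants with $\sum_tc_t(i)=\infty$, so the updates may be arbitrarily slow and asynchronous.

COROLLARY 5.9. *For $K$ as in Theorem 5.8, there is a fixed $\Phi$ for which this scheme satisfies*
$$\sup_t\|\Phi r_t-V_t\|_\infty\le\frac{3\varepsilon}{1-\gamma},\qquad\lim_{t\to\infty}\|V_t-J^*\|_\infty\le\frac{12\varepsilon}{(1-\gamma)^2}.$$

PROOF. The critic's objective is strongly convex in $r$ and jointly continuous, so the scheme is continuous in $\Phi$. If $\Phi$ represents $V_t$, the minimum of the objective is at most $3\varepsilon$. Then $\|\Phi r_t-V_t\|_\infty\le\rho$, and $\hat Q_t$ is within $\rho$ of the true action values $Q_t$. Probability therefore moves only to better actions, and $V_{t+1}\le\mathcal T^{\mu_{t+1}}V_t\le V_t$. So the scheme is cautious.

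Take $\Phi$ from Theorem 5.8. Counting only the moves to a best action and using Jensen's inequality, we get
$$V_t(i)-V_{t+1}(i)\ge\frac{c_t(i)}{|A|}\Big(V_t(i)-\min_aQ_t(i,a)-4\rho\Big)_+^2 .$$
The $V_t$ decrease to a limit $V_\infty$, and the left side is summable. Hence, $V_\infty$ exceeds its image under the optimal Bellman operator by at most $4\rho$. By monotonicity and contraction, $0\le V_\infty-J^*\le4\rho/(1-\gamma)$. □

## 6. CONCLUDING REMARKS

We found the asymptotically exact number of features needed along a run of an improving actor, and the exact tradeoff between features and updates when the run is not known in advance. The first quantity is polylogarithmic, while the second is polynomial in the number of states. For these actors, adaptation compensates for not knowing the right subspace, since a small fixed one suffices.

Three limitations remain. First, Theorem 5.8 is an existence result, and its bound has one more logarithm than the lower bound that follows from Theorem 5.1. Closing this gap would also close the gap for entrywise approximation of the triangular matrix. Second, Algorithms 1 and 2 take value functions as input, and we have not counted the samples needed to estimate them. Third, differential value functions need not be monotone under policy improvement. In the average cost setting, our upper bounds therefore apply only through the total variation of the run.
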